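\documentclass[11pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\risk}{R}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\def\HH{\mathcal{H}}
\def\RR{\mathbb{R}}
\def\algo{\mathcal{A}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{\textbf{The price of anytime-guaranteed feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime online-to-batch conversions let gradient methods reach their optimal rates while querying only points that enjoy those rates themselves. We show that such guarantees are not always free, and we determine their cost at every order of smoothness. For convex objectives with a Lipschitz $p$th derivative on a Euclidean ball, $p\geq2$, the best dimension-free rate that all queries can satisfy is of exact order $(t\sqrt{\log t})^{-(p+1)}$, while the returned point can achieve $t^{-(3p+1)/2}$. For smoothness of order $\kappa$ on an $\ell_q$ ball, the optimal exponent changes from $\kappa-1+\kappa/q$ to the minimum of this number and $\kappa$. The lower bounds hold for all randomized methods with local feedback. The upper bounds come from a new anytime conversion, driven by mistake bounds in place of regret, which works in any norm. A Euclidean variant retains the optimal exponent under heavy-tailed gradients.
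\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Consider a learner who must solve
\[
\min_h\ \risk(h),\quad\text{s.t. } h\in\HH,
\]
where the convex objective $\risk$ is revealed only through feedback collected at points $h_0,h_1,\ldots\in\HH$ of the learner's choosing. Classical complexity theory grades only the point that is finally returned \cite{NY}. When collecting feedback at $h$ means putting $h$ to use, the queried points should be good as well. Borrowing the terminology of Holland \cite{Holland}, we say that the feedback is \emph{anytime-guaranteed} at rate $(\varepsilon_t)$ if
\begin{align}\label{eqn:goal}
\err(h_t):=\risk(h_t)-\min_{\HH}\risk\leq\varepsilon_t\quad\text{for all }t\geq1.
\end{align}

For gradient methods in the standard geometries, it is enough to query at a running average of the iterates of an online learner \cite{NS,Cutkosky}. Optimistic learners then give the accelerated rate \cite{Joulani}, and Holland \cite{Holland} combines the conversion with truncation to treat heavy-tailed gradients. Two questions remain. (a) Can (\ref{eqn:goal}) be achieved at the faster rates which these conversions do not reach? With a Lipschitz $p$th derivative, the optimal rate for the returned point is $t^{-(3p+1)/2}$ \cite{MS,ASS,KG,CHJJS}. With a Euclidean Lipschitz gradient on the $\ell_1$ ball, it is $t^{-3}$ up to logarithms \cite{Loginov}; see \cite{BGMM,MG} for the non-smooth counterpart. (b) Does (\ref{eqn:goal}) have an intrinsic cost? The separations we know of, such as \cite{KS}, concern step-size schedules for a fixed algorithm and are logarithmic.

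In this paper we answer both questions. Let $\HH$ be the unit $\ell_q$ ball, and let $\risk$ be smooth of order $\kappa$ in an $\ell_b$ norm with $b\geq\max\{q,2\}$. A Lipschitz $p$th derivative corresponds to $\kappa=p+1$. The optimal exponent for the returned point is
\[
\rho:=\kappa-1+\kappa/q.
\]
Our main result (Theorem \ref{thm:main}) is that the optimal exponent in (\ref{eqn:goal}) is $\min\{\rho,\kappa\}$. So guaranteed feedback has a polynomial price exactly when $\kappa>q$. When $\kappa>q\geq2$, we identify the optimal rate up to constants as $(t\log^{1/q}t)^{-\kappa}$. Table \ref{table:rates} gives examples. The Euclidean exponent $p+1$ is that of Nesterov's accelerated cubic Newton and tensor methods \cite{Nes08,Nes21}. The further speedup of Monteiro and Svaiter \cite{MS} therefore cannot be extended to all queried points, by any algorithm.

\begin{table}[t]
\centering
\begin{tabular}{llll}
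\toprule
Feasible set & Euclidean smoothness & Returned point & All queries\\
\midrule
$\ell_2$ ball & Lipschitz gradient & $t^{-2}$ & $t^{-2}$ \cite{Joulani}\\
$\ell_2$ ball & Lipschitz Hessian & $t^{-7/2}$ & $(t\sqrt{\log t})^{-3}$\\
$\ell_2$ ball & Lipschitz $p$th derivative, $p\geq2$ & $t^{-(3p+1)/2}$ & $(t\sqrt{\log t})^{-(p+1)}$\\
$\ell_1$ ball & Lipschitz gradient & $t^{-3}$ & $t^{-2}$\\
\bottomrule
\end{tabular}
\caption{Optimal rates in high dimension. The last row is up to logarithmic factors. The last three entries of the final column are established here.}
\label{table:rates}
\end{table}

The upper bounds rest on a conversion that turns any mistake-bounded learner into a method with guaranteed feedback, for any norm and any order of smoothness (section \ref{sec:design}). In section \ref{sec:algos} we instantiate it, obtain the logarithmic gain, and treat heavy-tailed gradients. Section \ref{sec:limits} gives the lower bounds. Throughout, we count queries and place no limit on computation. All proofs are in the appendix.

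\section{Preliminaries}\label{sec:prelims}

\paragraph{The underlying space}
We work in $\RR^d$ with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The set $\HH$ is compact and convex, with diameter $\Delta>0$. We write $h[i]$ for the $i$th coordinate of $h$.

\paragraph{Smoothness}
Fix $\kappa>1$ and write $\kappa=p+\nu$, with $p$ an integer and $0<\nu\leq1$. A function is \emph{$(\kappa,\lambda)$-smooth} if its $p$th derivative is $\nu$-H\"older with constant $\lambda$, in the operator norm induced by $\|\cdot\|$. The objective $\risk$ is always convex and $(\kappa,\lambda)$-smooth. Its Taylor polynomial $M_y$ of degree $p$ at $y$ then satisfies
\begin{align}\label{eqn:taylor}
|\risk(w)-M_y(w)|\leq\lambda\|w-y\|^{\kappa},\qquad
\|\nabla\risk(w)-\nabla M_y(w)\|_*\leq\lambda\|w-y\|^{\kappa-1}.
\end{align}

\paragraph{Feedback}
Except in section \ref{sec:robust}, a query at $y$ returns $M_y$. Our lower bounds allow any \emph{local} feedback, meaning that objectives which agree near $y$ give the same response at $y$. The initial query $h_0$ must be exempt from (\ref{eqn:goal}), since $\risk$ may be linear with any slope. With exact feedback, our methods take $h_1\in\argmin_{\HH}M_{h_0}$, so that $\err(h_1)\leq2\lambda\Delta^\kappa$.

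\paragraph{Mistake-bounded learners}
In round $n$ of the following game, a learner $\algo$ proposes $z_n\in\RR^d$. It then receives a \emph{cut}, which is a closed convex set $C_n$ disjoint from $\{u:\|u-z_n\|\leq s\}$. We call $\algo$ an \emph{$(N,s)$-learner} if it always forces
\[
\HH\cap C_1\cap\cdots\cap C_N=\emptyset.
\]
In other words, it makes fewer than $N$ mistakes of margin $s$ against any target in $\HH$.

\paragraph{Miscellaneous notation}
The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $\kappa$ and, where it appears, $q$. In particular, they never depend on $d$.

\section{Anytime algorithm design}\label{sec:design}

Suppose that for each $N$ we have an $(N,s_N)$-learner. Our basic sub-routine is Algorithm \ref{algo:reduce}. It reduces the optimality gap of $F=\risk+\varphi$, where $\varphi$ is a known continuous convex function. We will take $\varphi=0$ and $K=\HH$ until section \ref{sec:sharp}.

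\begin{algorithm}[t]
\caption{Gap reduction with certified queries.}
\label{algo:reduce}
\begin{algorithmic}
\State \textbf{inputs:} compact convex $K\subset\HH$, queried point $x^\circ\in K$, gap bound $\Gamma$, function $\varphi$, integer $N$.
\State Set $x=x^\circ$ and start a fresh $(N,s_N)$-learner $\algo$.
\While{$F(x)>F(x^\circ)-\Gamma/4$ and $\algo$ has received fewer than $N$ cuts}
\State Let $z$ be the current proposal of $\algo$, and choose a weight $0<\alpha\leq1/N$.
\State Write $\mix(u)=(1-\alpha)x+\alpha u$ and $\omega=\lambda(\alpha\diam K)^\kappa$.
\State Set $W=\conv\{u\in K:(M_x+\varphi)(\mix(u))\leq F(x)+\omega\}$.
\State Set $B=\{u\in W:\|u-z\|\leq s_N\}$.
\If{$B=\emptyset$}
\State Send the cut $W$ to $\algo$.
\Else
\State Query any $y\in\mix(B)$, and then query $w\in\argmin_{\mix(B)}(M_y+\varphi)$.
\If{$F(w)\leq F(x)-\alpha\Gamma/8$}
\State Accept: $x\gets w$.
\Else
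\State Send the cut (\ref{eqn:cut}) to $\algo$.
\EndIf
\EndIf
\EndWhile
\State \textbf{return:} $x$.
\end{algorithmic}
\end{algorithm}

\paragraph{Certified queries}
As in the usual anytime conversion, we mix a main iterate $x$ with the proposal $z$ of a learner. We cannot simply query $\mix(z)$. For $\kappa>2$ the Hessian may be arbitrarily large, so a point close to $x$ may be arbitrarily bad. The set $W$ deals with this. It is computed from feedback already collected, it contains every point of $K$ that is better than $x$, and every point of $\mix(W)$ is almost as good as $x$. Since $W$ is convex, either it contains a point near $z$, or it is itself a cut.

\paragraph{Progress or a mistake}
When queries are made and $w$ is not accepted, the learner receives
\begin{align}\label{eqn:cut}
\left\{u\in W:\ \risk(w)+\langle\nabla\risk(w),\mix(u)-w\rangle+\varphi(\mix(u))\leq F(x)-\alpha\Gamma/4\right\}.
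\end{align}
This is a legal cut provided that the gap bound $\Gamma$ is at least
\[
\beta_N:=2^{\kappa+3}\lambda s_N^{\kappa}N^{1-\kappa}.
\]

\begin{lem}[Gap reduction]\label{lem:reduce}
Suppose that $K$ contains a minimizer of $F$ over $\HH$, that $F(x^\circ)-\min_{\HH}F\leq\Gamma$, and that $\Gamma\geq\beta_N$. Then Algorithm \ref{algo:reduce} has the following properties.
\begin{enumerate}
\item[(i)] Every query $h$ satisfies $F(h)\leq F(x^\circ)+2\omega$, with the $\omega$ of its round.
\item[(ii)] At most $N$ rounds send a cut, and at most $2N$ rounds accept with $\alpha=1/N$. At least one round makes queries.
\item[(iii)] On termination, $F(x)-\min_{\HH}F\leq3\Gamma/4$.
\end{enumerate}
\end{lem}

\noindent Several ingredients have precedents. Gap reduction comes from accelerated level methods \cite{Lan}, and minimizing a Taylor model over a contracted set comes from \cite{DN}. The alternative between progress and a long move underlies optimal higher-order acceleration \cite{MS,KG,CHJJS}. Replacing regret by control of nested cuts is the idea behind \cite{BGMM,MG,Loginov}. Certifying points through smoothness before trying them is familiar from safe exploration \cite{Sui}.

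\paragraph{A general strategy}
Start from $h_1$, and chain calls to Algorithm \ref{algo:reduce} with $\varphi=0$ and $K=\HH$. For $j=0,1,\ldots$, call $j$ uses
\begin{align}\label{eqn:schedule}
\Gamma_j=2\lambda\Delta^\kappa(3/4)^j,\qquad N_j=\min\{N:\beta_N\leq\Gamma_j\},\qquad\alpha=1/N_j.
\end{align}

\begin{thm}[Anytime conversion for mistake bounds]\label{thm:conversion}
Suppose that $s_N$ is non-increasing and $Ns_N$ is non-decreasing. Then under (\ref{eqn:schedule}), for all $t\geq1$,
\[
\min_{i\leq t}\err(h_i)\leq C\lambda\frac{s_t^\kappa}{t^{\kappa-1}},
\qquad
\err(h_t)\leq C\lambda\left[\frac{s_t^\kappa}{t^{\kappa-1}}+\frac{\Delta^\kappa}{t^\kappa}\right].
\]
\end{thm}

\noindent The geometry of the problem enters through $s_t$. The extra term paid by the queries depends on $\HH$ only through its diameter.

\section{Anytime learning algorithms}\label{sec:algos}

\subsection{Learners for norm balls}

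For $q\geq2$, call a continuous $\psi:\HH\to[0,1]$ a \emph{$q$-regularizer} if
\begin{align}\label{eqn:uc}
\psi\left(\frac{u+v}{2}\right)\leq\frac{\psi(u)+\psi(v)}{2}-\left\|\frac{u-v}{2}\right\|^q\quad\text{for all }u,v\in\HH.
\end{align}
By Clarkson's inequality, $\|\cdot\|_q^q$ is a $q$-regularizer on the unit $\ell_q$ ball, for every $\ell_b$ norm with $b\geq q$.

\begin{lem}\label{lem:learners}
An $(N,s_N)$-learner exists for every $N$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\HH$ has a $q$-regularizer, and $s_N=2N^{-1/q}$.
\item[(ii)] $\HH$ is the unit $\ell_q$ ball with $1\leq q<2$, the norm is $\ell_b$ with $b\geq2$, and $s_N=20N^{-1/q}\log(8N)$.
\end{enumerate}
\end{lem}

\noindent Part (i) is the usual perceptron-type argument. The phenomenon in part (ii) is due to \cite{BGMM,MG,Loginov}, and we include a short dimension-free proof. With these learners, the first bound in Theorem \ref{thm:conversion} has exponent $\rho$, in agreement with the known rates for the returned point \cite{KG,CHJJS,CGM,Loginov}. Our interest is in the second bound.

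\subsection{A logarithmic gain}\label{sec:sharp}

The term $t^{-\kappa}$ arises from steps of length about $1/t$. When $\rho>\kappa$, the main iterate is far more accurate than the queries need to be, and this slack can be spent on shorter steps. To do so we follow the minimizers of $\risk+\eta\psi$ as $\eta$ is repeatedly halved. The total step length needed for $J$ halvings turns out to be $O(J^{1-1/q})$; see \cite{GBR} for a related bound on the path length of gradient descent for quadratics. Steps of length $1/(t\log^{1/q}t)$ add up to just this order when $J$ is proportional to $\log t$.

\begin{thm}\label{thm:sharp}
Suppose that $\HH$ has a $q$-regularizer and that $\kappa>q$. Then there is a deterministic method with
\[
\err(h_t)\leq\frac{C\lambda}{\big(t\log^{1/q}(t+1)\big)^{\kappa}}\quad\text{for all }t\geq1.
\]
\end{thm}

\subsection{Heavy-tailed gradients}\label{sec:robust}

Now let the norm be Euclidean and let $\kappa\geq2$. Suppose that a query at $h$ returns a random vector $G$ which, conditionally on the past, satisfies $\exx G=\nabla\risk(h)$ and $\exx\|G-\nabla\risk(h)\|^2\leq\sigma^2$, with $\sigma>0$ known. It also returns the exact derivatives of orders $2,\ldots,p$, but no function value. For $\kappa=2$ this is the feedback considered in \cite{Holland}.

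\begin{thm}\label{thm:robust}
For each $0<\delta<1$ there is a method such that, with probability at least $1-\delta$, simultaneously for all $t\geq C\log(3/\delta)$,
\[
\err(h_t)\leq C\lambda\left(\frac{\Delta\log(t/\delta)}{t}\right)^{\kappa}+C\sigma\Delta\sqrt{\frac{\log(t/\delta)}{t}}.
\]
\end{thm}

\noindent The method combines the sets $W$ with the truncation of \cite{Nazin,Holland} and an averaged extragradient step similar to that of \cite{AKC}. It needs no knowledge of the horizon.

\section{Limits of anytime guarantees}\label{sec:limits}

In this section, $\HH$ is the unit $\ell_q$ ball with $1\leq q<\infty$. Let $\mathcal F$ be the class of convex functions that are $(\kappa,1)$-smooth in the $\ell_\infty$ norm. These functions are $(\kappa,1)$-smooth in every $\ell_b$ norm.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $T\geq C$ and $d\geq T^C$. Consider any randomized method with local feedback, which may depend on $T$ and $d$.
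\begin{enumerate}
\item[(i)] For some $\risk\in\mathcal F$, the point returned after the queries $h_0,\ldots,h_T$ has error at least $cT^{-\rho}/\log^CT$, with probability at least $3/4$.
\item[(ii)] Suppose that for every $\risk\in\mathcal F$,
\[
\prr\left\{\err(h_t)\leq\varepsilon_t\text{ for all }T^{1/10}\leq t\leq T\right\}\geq3/4.
\]
If $\varepsilon_T\leq T^{1/2-\kappa}$, then
\begin{align}\label{eqn:travel}
\sum_{T^{1/10}\leq t\leq T}\varepsilon_t^{1/\kappa}\geq c(\log T)^{1-1/q}.
\end{align}
In all cases, $\varepsilon_t\geq c\,(t\log^{1/q}t)^{-\kappa}$ for some $t\in[T^{1/10},T]$.
\end{enumerate}
\end{thm}

\noindent Part (i) is the classical chain argument \cite{NY,GN,DG,CGM}. Part (ii) is the new obstruction. A smooth convex function may begin to grow like the $\kappa$th power of the distance at any unexplored location, with no local warning. A query with error at most $\varepsilon_t$ can therefore advance only about $\varepsilon_t^{1/\kappa}$ into unexplored territory. We build an objective on which a total distance of order $(\log T)^{1-1/q}$ must be explored, one hidden coordinate at a time.

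Combining Theorems \ref{thm:conversion}, \ref{thm:sharp} and \ref{thm:lower} with Lemma \ref{lem:learners} gives our main result.

\begin{thm}[The price of guaranteed feedback]\label{thm:main}
Let $\kappa>1$, $1\leq q<\infty$ and $\max\{q,2\}\leq b\leq\infty$. Consider convex objectives on the unit $\ell_q$ ball that are $(\kappa,1)$-smooth in $\ell_b$. Call $(\varepsilon_t)$ \emph{attainable} if, in each dimension, some method satisfies (\ref{eqn:goal}) with probability at least $3/4$ on each such objective.
\begin{enumerate}
\item[(i)] The supremum of the exponents $a$ for which a multiple of $t^{-a}$ is attainable equals $\min\{\rho,\kappa\}$. The corresponding exponent for the returned point is $\rho$. One deterministic method achieves both.
\item[(ii)] If $\kappa>q\geq2$, then $C(t\log^{1/q}(t+1))^{-\kappa}$ is attainable, and every attainable sequence satisfies $\limsup_t\varepsilon_t(t\log^{1/q}t)^\kappa\geq c$.
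\end{enumerate}
\end{thm}

\noindent The barrier also applies to guarantees stated separately for each $t$ at confidence $1-\delta$, as in \cite{Holland}. Taking $\delta=1/(4T)$ and a union bound in Theorem \ref{thm:lower} shows that a bound of the form $t^{-a}\operatorname{polylog}(Td/\delta)$ for all $t\leq T$ forces $a\leq\kappa$.

\section{Future directions}

Our methods minimize Taylor polynomials and form convex hulls of their sublevel sets, so efficient implementations remain to be found. Outside the range $\kappa>q\geq2$ we have determined the exponent but not the logarithmic factors. For randomized methods one could also ask only for a bound on $\exx\err(h_t)$ at each $t$. Markov's inequality and Theorem \ref{thm:lower} show that the optimal exponent is then at most $\min\{\rho,\kappa+1\}$, and we do not know whether this is attained.

\appendix
\section{Technical appendix}

\subsection{Standard facts}

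\paragraph{Growth}
Let $f$ be convex, let $\psi$ be a $q$-regularizer, and let $u$ minimize $F=f+\eta\psi$ over a convex subset of $\HH$. Comparing $u$ with $(u+v)/2$ and using (\ref{eqn:uc}), every $v$ in that subset satisfies
\begin{align}\label{eqn:growth}
F(v)-F(u)\geq2\eta\left(\|v-u\|/2\right)^q.
\end{align}

\paragraph{Gr\"unbaum's inequality}
Under a log-concave density, every halfspace containing the mean has probability at least $1/e$ \cite{LV}.

\paragraph{Freedman's inequality}
Let $(X_i)$ be a finite adapted sequence with $|X_i|\leq D$ and $\sum_i\exx_{i-1}X_i^2\leq V$. Then $\sum_i(X_i-\exx_{i-1}X_i)\leq\sqrt{2Vx}+2Dx$ with probability at least $1-e^{-x}$ \cite{Freedman}.

\paragraph{The anytime inequality}
Let $a_n>0$, $A_n=\sum_{i\leq n}a_i$ and $x_n=\sum_{i\leq n}a_iu_i/A_n$. By \cite{Cutkosky} or \cite[Lem.~1]{Holland}, every $h^*$ satisfies
\begin{align}\label{eqn:anytime}
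A_N\left(\risk(x_N)-\risk(h^*)\right)\leq\sum_{n=1}^Na_n\langle\nabla\risk(x_n),u_n-h^*\rangle.
\end{align}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
The main iterate $x$ is always a queried point of $K$, and $F(x)$ never increases. By (\ref{eqn:taylor}), $|\risk-M_x|\leq\omega$ on $\mix(K)$. So the points $u$ that generate $W$ satisfy $F(\mix(u))\leq F(x)+2\omega$. By convexity of $F$, the same holds on all of $W$. Both queries of a round lie in $\mix(W)$, which proves (i). The set $W$ is compact. It contains every $u\in K$ with $F(u)\leq F(x)$, because then $F(\mix(u))\leq F(x)$.

We next check that the cuts are legal. This is clear when $B=\emptyset$. Otherwise, take $u\in B$ and put $v=\mix(u)$. Optimality of $w$ on the convex set $\mix(B)$ gives
\[
\langle\nabla M_y(w),v-w\rangle+\varphi(v)-\varphi(w)\geq0.
\]
The set $\mix(B)$ has diameter at most $2\alpha s_N$. So by (\ref{eqn:taylor}),
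\[
\risk(w)+\langle\nabla\risk(w),v-w\rangle+\varphi(v)\geq F(w)-\lambda(2\alpha s_N)^\kappa\geq F(w)-\alpha\Gamma/8,
\]
where we used $\alpha\leq1/N$ and $\Gamma\geq\beta_N$. If $w$ is not accepted, the right-hand side exceeds $F(x)-\alpha\Gamma/4$. The closed convex set (\ref{eqn:cut}) thus lies in $W\setminus B$, and is a legal cut.

Now let $U=\{u\in K:F(u)\leq F(x^\circ)-\Gamma/2\}$. While the loop runs, each $u\in U$ has $F(u)\leq F(x)-\Gamma/4$. Hence $u\in W$ and $F(\mix(u))\leq F(x)-\alpha\Gamma/4$. Since $\risk$ lies above its tangent at $w$, it follows that every cut contains $U$. If the loop ends after $N$ cuts, then $U$ is empty and the gap is at most $\Gamma/2$. Otherwise $F(x)$ has dropped by at least $\Gamma/4$. This proves (iii).

Each acceptance with $\alpha=1/N$ lowers $F(x)$ by at least $\Gamma/(8N)$, so there are at most $2N$ of them. If no round made a query, then $\algo$ would receive $N$ cuts which all contain $x^\circ$, and this is impossible. This proves (ii).
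\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conversion}]
By Lemma \ref{lem:reduce} and induction, call $j$ starts from a queried point with error at most $\Gamma_j$. It makes between $2$ and $6N_j$ queries, each with error at most $\Gamma_j+2\lambda(\Delta/N_j)^\kappa$.

Single points can be cuts, so a $(1,s_1)$-learner must cover $\HH$ with one ball, and $s_1\geq\Delta/2$. Thus $\beta_1>\Gamma_0$. This settles $t=1$, and shows that every $N_j\geq2$. The sequence $\beta_N$ is decreasing, and $N^{2\kappa-1}\beta_N$ is non-decreasing. For $i\leq j$, it follows that
\[
\left(\frac{N_j}{N_i-1}\right)^{2\kappa-1}\geq\frac{\beta_{N_i-1}}{\beta_{N_j}}\geq\frac{\Gamma_i}{\Gamma_j}=(4/3)^{j-i}.
\]
Hence $\sum_{i\leq j}N_i\leq CN_j$, and a query $h_t$ made in call $j$ has $t\leq C(N_j-1)$. The same two monotonicity properties give $\Gamma_j<\beta_{N_j-1}\leq C\beta_t$. Both bounds follow.
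\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:learners}]
For (i), let $z_n$ minimize $\psi$ over $\HH\cap C_1\cap\cdots\cap C_{n-1}$. As long as these sets are non-empty, (\ref{eqn:growth}) gives $\psi(z_{n+1})-\psi(z_n)\geq2/N$. Since $0\leq\psi\leq1$, this cannot happen $N$ times.

For (ii), let $\tau=(10/N)^{1/q}$, and let $\pi$ have density proportional to $\exp(-\|u\|_1/\tau)$. Start from $Q_0=\RR^d$, and let $z_n$ be the mean of $\pi$ conditioned on $Q_{n-1}$. We may assume that $C_n$ is non-empty. Its Euclidean distance from $z_n$ is at least $s_N$, so there is a Euclidean unit vector $g_n$ with $\langle g_n,v-z_n\rangle\leq-s_N$ for all $v\in C_n$. Put
\[
Q_n=\{u\in Q_{n-1}:\langle g_n,u-z_n\rangle\leq0\}.
\]
Gr\"unbaum's inequality gives $0<\pi(Q_N)\leq(1-1/e)^N\leq e^{-0.45N}$.

Suppose that $h\in\HH$ lies in all $N$ cuts. Let $\xi\sim\pi$, and let $\pi_h$ be the law of $h+\xi$. For any Euclidean unit vector $g$,
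\[
\exx e^{\langle g,\xi\rangle/(2\tau)}=\prod_i\left(1-g[i]^2/4\right)^{-1}\leq4/3.
\]
Since $s_N\geq2\tau\log(8N)$, we get $\prr\{\langle g_n,\xi\rangle>s_N\}\leq1/(6N)$ for each $n$. Therefore $\pi_h(Q_N)\geq5/6$. On the other hand, writing $x_i=|h[i]|/\tau$,
\[
\mathrm{KL}(\pi_h\,\|\,\pi)=\sum_i\left(x_i+e^{-x_i}-1\right)\leq\sum_i\min\{x_i,x_i^2\}\leq\sum_ix_i^q\leq N/10.
\]
By data processing, $\pi_h(Q_N)\log(1/\pi(Q_N))\leq\mathrm{KL}(\pi_h\,\|\,\pi)+\log2$. So $0.375N\leq0.1N+\log2$, which forces $N\leq2$. But then $s_N>1$ and $z_1=0$, so $C_1$ already misses $\HH$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By scaling $\risk$, we may take $\lambda=1$. Note that $\rho>\kappa>2$, and that $\Delta\leq2$ by (\ref{eqn:uc}). We use the learners of Lemma \ref{lem:learners}(i), for which $\beta_N=2^{2\kappa+3}N^{-\rho}$.

\paragraph{Step 1: the schedule}
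Number the rounds that make queries as $n=1,2,\ldots$ across all calls, so that round $n$ queries $h_{2n}$ and $h_{2n+1}$. With a constant $A$ to be fixed in Step 3, put
\[
r_n=\frac{A}{n\log^{1/q}(n+1)},\qquad\eta_j=2^{\kappa+1-j},\qquad F_j=\risk+\eta_j\psi.
\]
Let $N_j$ be the least $N$ with $\beta_N\leq\eta_j/(j+1)^2$. Epoch $j\geq1$ starts from $x_{j-1}$, where $x_0=h_1$. It chains calls to Algorithm \ref{algo:reduce} with $\varphi=\eta_j\psi$, $N=N_j$ and $\Gamma=3\eta_j(3/4)^i$, for $i=0,1,\ldots$, as long as $\Gamma>\eta_j/(j+1)^2$. Its output is $x_j$. Each call uses
\[
D=2(\Gamma/\eta_j)^{1/q},\qquad K=\{u\in\HH:\|u-x^\circ\|\leq D\},\qquad\alpha=\min\left\{\frac1{N_j},\frac{r_n}{2D}\right\},
\]
where $n$ is one plus the number of querying rounds completed so far.

We check the hypotheses of Lemma \ref{lem:reduce} by induction. If $\Gamma$ bounds the gap at $x^\circ$, then $K$ contains the minimizer of $F_j$, by (\ref{eqn:growth}). So an epoch that starts with gap at most $3\eta_j$ ends with gap at most $\eta_j/(j+1)^2$. The first epoch starts with gap at most $2^{\kappa+1}+\eta_1=3\eta_1$. For $j\geq2$ we have $F_j=F_{j-1}-\eta_j\psi$, so every $u\in\HH$ satisfies
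\begin{align}\label{eqn:epoch}
\frac{F_j(x_{j-1})-F_j(u)}{\eta_j}\leq\frac{2}{j^2}+\psi(u)-\psi(x_{j-1})\leq3.
\end{align}
This closes the induction; termination of each call is verified in Step 2. Since $\alpha\diam K\leq r_n$ and $0\leq\psi\leq1$, a query $h$ made in round $n$ and epoch $j$ satisfies
\begin{align}\label{eqn:queryerr}
\err(h)\leq4\eta_j+2r_n^\kappa.
\end{align}

\paragraph{Step 2: the total length of the slow rounds}
Call a round \emph{slow} if it accepts with $\alpha<1/N_j$. During epoch $j$, let $x'$ be the last main iterate in any finite initial part of the epoch, and track
\[
E=(F_j(x)-F_j(x'))/\eta_j.
\]
Over that part, $E$ is non-increasing and $0\leq E\leq\Gamma/\eta_j$. A slow round $n$ lowers $E$ by at least
\[
\frac{r_n\Gamma}{16D\eta_j}=\frac{r_n}{32}\left(\frac{\Gamma}{\eta_j}\right)^{1-1/q}\geq\frac{r_n}{32}E^{1-1/q}.
\]
By concavity, it lowers $E^{1/q}$ by at least $r_n/(32q)$. Initially $E\leq3$. A call has finitely many rounds that are not slow, and $\sum_nr_n=\infty$, so every call terminates.

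We may now take $x'=x_j$. Put $E_j=(F_j(x_{j-1})-F_j(x_j))/\eta_j$. Then $E_1\leq3$, and (\ref{eqn:epoch}) with $u=x_j$ telescopes to give $\sum_jE_j\leq6$. By H\"older's inequality,
\begin{align}\label{eqn:length}
\sum_{\text{slow }n\text{ in epochs}\,\leq J}r_n\leq32q\sum_{j\leq J}E_j^{1/q}\leq80qJ^{1-1/q}.
\end{align}

\paragraph{Step 3: the main iterate stays ahead}
Epoch $j$ has at most $Cj$ calls, and $N_j\leq Cj2^{j/\rho}$. By Lemma \ref{lem:reduce}(ii), the first $J$ epochs contain at most $CJ^32^{J/\rho}$ rounds that are not slow. This bound does not involve $A$.

Fix $\kappa'$ and $\theta$ with $\kappa<\kappa'<\rho$ and $\kappa'/\rho<\theta<1$. Suppose that round $n$ lies in an epoch $j\leq\kappa'\log_2n$. If $n$ exceeds a constant $n_0$, then at most $n^\theta$ of the rounds $1,\ldots,n$ are not slow. Since $(r_i)$ is decreasing, the sum of $r_i$ over the slow ones is at least
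\[
\sum_{n^\theta<i\leq n}r_i\geq cA(\log n)^{1-1/q}.
\]
For $A$ large enough, this contradicts (\ref{eqn:length}). So for $n>n_0$, round $n$ has $\eta_j\leq2^{\kappa+1}n^{-\kappa'}$, and (\ref{eqn:queryerr}) gives the claim. The finitely many earlier queries have error at most $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $h^*$ minimize $\risk$ on $\HH$, and put $k_n=\lceil24\log((n+2)/\delta)\rceil$.

\paragraph{Step 1: anchors and truncation}
To \emph{anchor} a point $h$ in round $n$, query it $k_n$ times. Let $\widetilde g$ be a sample that minimizes the radius of the ball around it containing more than half of the samples \cite{NY}. Each sample is within $2\sigma$ of $\nabla\risk(h)$ with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, more than half of them are, except with probability $e^{-k_n/8}\leq(\delta/(n+2))^3$. In that case $\|\widetilde g-\nabla\risk(h)\|\leq6\sigma$, and we call an anchor with this property \emph{good}.

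Let $\widehat M_h$ be $M_h$ with its constant term removed and its gradient term replaced using $\widetilde g$. With a good anchor, $\widehat M_h$ approximates $\risk-\risk(h)$ as in (\ref{eqn:taylor}), with additional errors $6\sigma\|w-h\|$ and $6\sigma$ respectively.

To \emph{truncate} a fresh sample $G$ in round $n\geq1$, replace it by $\widetilde g$ if $\|G-\widetilde g\|>\sigma(6+\sqrt n)$. With a good anchor this requires $\|G-\nabla\risk(h)\|>\sigma\sqrt n$, which has probability at most $1/n$. Using Cauchy--Schwarz for the last bound, the error $\zeta$ of a truncated sample conditionally satisfies
\begin{align}\label{eqn:trunc}
\|\zeta\|\leq13\sigma\sqrt n,\qquad\exx\|\zeta\|^2\leq37\sigma^2,\qquad\|\exx\zeta\|\leq7\sigma/\sqrt n.
\end{align}

\paragraph{Step 2: the method}
Let $a_n=n^\kappa$ and $\alpha_n=a_n/A_n\leq(\kappa+1)/n$. Put
\[
\omega_n=\lambda(\alpha_n\Delta)^\kappa+6\sigma\alpha_n\Delta,\qquad
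\theta_n=2\lambda\left(\frac{\kappa+1}{n}\right)^{\kappa-1}\Delta^{\kappa-2}+\frac{\sigma\sqrt n}{\Delta}.
\]
In round $0$, anchor any $x_0=z_1\in\HH$. In round $n\geq1$, write $\mix(u)=(1-\alpha_n)x_{n-1}+\alpha_nu$, and let $\Pi_n$ be the projection onto
\[
W_n=\conv\{u\in\HH:\widehat M_{x_{n-1}}(\mix(u))\leq\omega_n\}.
\]
This set contains $x_{n-1}$. Put $v_n=\Pi_n(z_n)$, anchor $y_n=\mix(v_n)$, and choose
\[
u_n\in\argmin_{u\in W_n}\left[\alpha_n^{-1}\widehat M_{y_n}(\mix(u))+\frac{\theta_n}{2}\|u-v_n\|^2\right].
\]
Anchor $x_n=\mix(u_n)$, and let $g_n$ be the average of $k_n$ further truncated samples at $x_n$. Finally, set $z_{n+1}=\Pi_n(v_n-g_n/\theta_n)$.

All anchors are good with probability at least $1-\delta/2$. On that event, as in Lemma \ref{lem:reduce}, we have $h^*\in W_n$ and
\begin{align}\label{eqn:ysafe}
\risk(y_n)\leq\risk(x_{n-1})+2\omega_n.
\end{align}

\paragraph{Step 3: regret control}
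Assume that all anchors are good. Write $m_n=\nabla\widehat M_{y_n}(x_n)$ and $e_n=g_n-\nabla\risk(x_n)$. First-order optimality gives $u_n=\Pi_n(v_n-m_n/\theta_n)$. The two projections and Young's inequality yield
\begin{align*}
\langle g_n,z_{n+1}-h^*\rangle&\leq\tfrac{\theta_n}{2}\left(\|v_n-h^*\|^2-\|z_{n+1}-h^*\|^2-\|z_{n+1}-v_n\|^2\right),\\
\langle m_n,u_n-z_{n+1}\rangle&\leq\tfrac{\theta_n}{2}\left(\|z_{n+1}-v_n\|^2-\|z_{n+1}-u_n\|^2-\|u_n-v_n\|^2\right),\\
\langle g_n-m_n,u_n-z_{n+1}\rangle&\leq\tfrac{1}{2\theta_n}\|g_n-m_n\|^2+\tfrac{\theta_n}{2}\|z_{n+1}-u_n\|^2.
\end{align*}
Since $\|x_n-y_n\|=\alpha_n\|u_n-v_n\|$, we have $\|g_n-m_n\|\leq\|e_n\|+6\sigma+\theta_n\|u_n-v_n\|/2$. Also $\|v_n-h^*\|\leq\|z_n-h^*\|$. Adding the three inequalities gives
\[
\langle g_n,u_n-h^*\rangle\leq\frac{\theta_n}{2}\left(\|z_n-h^*\|^2-\|z_{n+1}-h^*\|^2\right)+\frac{3\|e_n\|^2+108\sigma^2}{2\theta_n}.
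\]
The sequence $a_n\theta_n$ is non-decreasing, so after weighting by $a_n$ the first terms sum to at most $a_N\theta_N\Delta^2/2$. By (\ref{eqn:anytime}),
\begin{align}\label{eqn:noisy}
\err(x_N)\leq\frac{C\lambda\Delta^\kappa}{N^\kappa}+\frac{C\sigma\Delta}{\sqrt N}
+\frac{C\Delta}{\sigma N^{3/2}}\sum_{n\leq N}\|e_n\|^2
+\alpha_N\sum_{n\leq N}\left(\frac nN\right)^{\kappa}\langle e_n,h^*-u_n\rangle.
\end{align}

\paragraph{Step 4: concentration}
Let $\zeta_{n,i}$, $i\leq k_n$, be the errors of the truncated samples in round $n$, set to zero if their anchor is not good. Fix $N$ and put $L=\log((N+2)/\delta)$. Then $n/k_n\leq N/L$ for all $n\leq N$. We use (\ref{eqn:trunc}) for two adapted sequences.

First, the terms $\|\zeta_{n,i}\|^2/k_n$ lie in $[0,C\sigma^2N/L]$, and their conditional means sum to at most $C\sigma^2N$. Their conditional second moments therefore sum to at most $C\sigma^4N^2/L$.

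Second, the terms $(n/N)^\kappa\langle\zeta_{n,i},h^*-u_n\rangle/k_n$ are bounded by $C\sigma\Delta\sqrt N/L$. Since $u_n$ is fixed before these samples are drawn, their conditional means sum to at most $C\sigma\Delta\sqrt N$. Their conditional second moments sum to at most $C\sigma^2\Delta^2N/L$.

Apply Freedman's inequality to each sequence with $x=3L$, and take a union bound over $N$. Use also $\|e_n\|^2\leq\sum_i\|\zeta_{n,i}\|^2/k_n$ when the anchors are good. With total probability at least $1-\delta$, the two sums in (\ref{eqn:noisy}) are at most $C\sigma^2N$ and $C\sigma\Delta\sqrt N$, for all $N$. Together with (\ref{eqn:ysafe}), every query in a round $n\geq2$ has error at most $C\lambda(\Delta/n)^\kappa+C\sigma\Delta/\sqrt n$. A query with index $t\geq C\log(3/\delta)$ lies in such a round, with $n\geq ct/\log(t/\delta)$.
\end{proof}

\subsection{Proofs of the lower bounds}

We first need a smooth version of the maximum that ignores small coordinates exactly.

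\begin{lem}\label{lem:smoothmax}
For $J\geq2$ there are convex functions $S_1,\ldots,S_J$ on $\RR^J$, with $S_l$ depending only on the first $l$ coordinates, such that:
\begin{enumerate}
\item[(a)] $\max_{j\leq l}y_j-1\leq S_l(y)\leq\max_{j\leq l}y_j$;
\item[(b)] in $\ell_\infty$, $S_l$ is $1$-Lipschitz and $(\kappa,\Lambda)$-smooth, where $\Lambda=C\log^C(2J)$;
\item[(c)] if $y_j<\max_iy_i-1$ for all $j>l$, then $S_l=S_J$ near $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m=p+2+\lceil\log J\rceil$ and $\Phi(y,\tau)=\sum_{j\leq l}(y_j-\tau)_+^m$. Define $S_l(y)$ as the unique $\tau$ with $\Phi(y,\tau)=1$. Its epigraph is the convex set $\{\Phi\leq1\}$, and (a) is immediate. In (c), the terms with $j>l$ vanish near $y$ in the equation for $S_J$, so the two equations coincide.

For (b), put $u_j=(y_j-S_l(y))_+$, so that $\sum_{j\leq l}u_j^m=1$. At the point $(y,S_l(y))$ we have $|\partial_\tau\Phi|=m\sum_{j\leq l}u_j^{m-1}\geq1$. For $1\leq i\leq p+1$, H\"older's inequality bounds the $\ell_\infty$ operator norm of the $i$th derivative by
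\[
\|\nabla^i\Phi\|\leq(2m)^i\sum_{j\leq l}u_j^{m-i}\leq(2m)^iJ^{i/m}\leq(2em)^i.
\]
By the implicit function theorem, $S_l$ is $p+1$ times continuously differentiable, and its gradient is a probability vector. Differentiate $\Phi(y,S_l(y))=1$ a total of $i$ times. This expresses $\partial_\tau\Phi\cdot\nabla^iS_l$ as a sum of at most $C$ terms, each a derivative of $\Phi$ applied to the given directions and to derivatives of $S_l$ of order less than $i$. By induction, $\|\nabla^iS_l\|\leq Cm^C$ for $i\leq p+1$. The bounds for $i=p$ and $i=p+1$ together give the H\"older condition.
\end{proof}

\paragraph{A hidden chain}
Take heights $v_1>\cdots>v_J>v_{J+1}=0$ and slopes $w_j\in(0,1]$ with $\sum_{j\leq J}(v_j/w_j)^q\leq1$. Define
\[
\theta_j=\frac{v_j-v_{j+1}}{2w_j},\qquad\mu=\frac18\min_{j\leq J}(v_j-v_{j+1}),
\]
so that $\theta_j\geq4\mu$. Draw distinct coordinates $i_1,\ldots,i_J$ uniformly at random. For a scale $\eta>0$, put
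\[
L_j(h)=v_j-w_jh[i_j],\qquad\risk^{(l)}(h)=\eta\mu S_l\big(L_1(h)/\mu,\ldots,L_J(h)/\mu\big).
\]
In $\ell_\infty$, each $\risk^{(l)}$ is convex, $\eta$-Lipschitz and $(\kappa,\eta\Lambda\mu^{1-\kappa})$-smooth. There is a point of $\HH$ at which all $L_j$ vanish, so $\min_\HH\risk^{(J)}\leq0$. For the objective $\risk^{(J)}$, it follows that
\begin{align}\label{eqn:gap}
h[i_J]\leq\theta_J\quad\Longrightarrow\quad\err(h)\geq\eta(v_J/2-\mu)\geq\eta v_J/4.
\end{align}
Run a method on $\risk^{(J)}$. Let $j(t)$ be the least $j$ such that $h_s[i_j]\leq\theta_j$ for all $s<t$, or $J+1$ if there is none. This index is non-decreasing, with $j(0)=1$.

\begin{lem}\label{lem:hide}
Suppose that $\eta\Lambda\mu^{1-\kappa}\leq1$ and $d\geq J+4(T+2)J^2\mu^{-q}$. With probability at least $3/4$, for all $0\leq t\leq T+1$,
\begin{align}\label{eqn:hide}
|h_t[i_j]|\leq\mu\ \text{ for all }j>j(t),\qquad\text{and}\qquad j(t)\leq t+1.
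\end{align}
\end{lem}

\begin{proof}
Run the method with the same random seed on each $\risk^{(l)}$, and call its queries $h_t^{(l)}$. These depend only on the seed and on $i_1,\ldots,i_l$. Given those, each $i_j$ with $j>l$ is uniform over $d-l$ coordinates. A point of $\HH$ has at most $\mu^{-q}$ coordinates exceeding $\mu$ in absolute value. By a union bound, with probability at least $3/4$ we have $|h_t^{(l)}[i_j]|\leq\mu$ for all $t\leq T+1$ and all $l<j$. Assume this event.

We claim that the runs with $l\geq j(t)$ coincide up to and including the choice of $h_t$. This is clear for $t=0$, and there is nothing to prove once $j(t)\geq J$. If the claim holds at $t$, then taking $l=j(t)$ gives the first part of (\ref{eqn:hide}). Put $j'=j(t+1)$ and suppose $j'<J$. Then $h_t[i_{j'}]\leq\theta_{j'}$, so
\[
L_{j'}(h_t)\geq v_{j'+1}+4\mu,\qquad L_j(h_t)\leq v_{j'+1}+\mu\quad(j>j').
\]
By Lemma \ref{lem:smoothmax}(c), all $\risk^{(l)}$ with $l\geq j'$ agree near $h_t$. They give the same feedback, which proves the claim at $t+1$.

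Finally, the first part of (\ref{eqn:hide}) and $\mu<\theta_j$ imply $j(t+1)\leq j(t)+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Take $J=T+3$, $\gamma=J^{-1/q}/2$, $v_j=\gamma(2-j/J)$ and $w_j=1$ for $j\leq J$. Then $\mu=\gamma/(8J)$. Set $\eta=\mu^{\kappa-1}/\Lambda$, and regard the returned point as $h_{T+1}$. On the event of Lemma \ref{lem:hide} we have $j(T+1)<J$. By (\ref{eqn:gap}), the error is then at least $\eta\gamma/4\geq cT^{-\rho}/\log^CT$. Averaging over the coordinates gives a fixed objective with this property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Call a run \emph{successful} if $\err(h_t)\leq\varepsilon_t$ for all $T^{1/10}\leq t\leq T$. Assume first that $\varepsilon_T\leq T^{1/2-\kappa}$.

\paragraph{Step 1: short links followed by long links}
Let
\[
n=\lceil T^{1/10}\rceil,\quad k=\lfloor\tfrac1{10}\log_2T\rfloor,\quad J=n+k,\quad\gamma=\tfrac12(2n)^{-1/q},\quad\ell=(2k)^{-1/q}.
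\]
For $j\leq n$, take $v_j=\gamma(2-j/n)$ and $w_j=1$. For $n<j\leq J$, take $v_j=\gamma2^{n-j}$ and $w_j=v_j/\ell$, which is at most $1$ because $\gamma\leq\ell$. Each of the two groups contributes at most $1/2$ to $\sum_j(v_j/w_j)^q$. Since $2^k\leq n$ and $\gamma\geq1/(4n)$,
\[
\frac1{32n^2}\leq\mu=\frac{\gamma}{8n}\leq\frac\ell8,\qquad v_J\geq\frac1{4n^2},\qquad\theta_j\geq\frac\ell4\quad(j>n).
\]
Put $c_0=1/(2\kappa^p)$ and $\eta=(c_0/2)(T\log T)^{1-\kappa}$. Since $n^2\leq4T^{1/5}$, for $T\geq C$ we have
\[
\eta\Lambda\mu^{1-\kappa}\leq1/2,\qquad\eta v_J/4>T^{1/2-\kappa}.
\]
Lemma \ref{lem:hide} applies for $d\geq T^C$. Suppose that its event holds and that the run on $\risk^{(J)}$ is successful. Then (\ref{eqn:gap}) gives $h_T[i_J]>\theta_J$, and (\ref{eqn:hide}) gives $j(T)\geq J$. So for every $j>n$, some query up to time $T$ has $h_t[i_j]>\ell/4$.

\paragraph{Step 2: a random wall}
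For $n<j\leq J$ and $z\in(\ell/8,\ell/4)$, define
\[
\risk_{j,z}(h)=\risk^{(J)}(h)+c_0\,(h[i_j]-z)_+^\kappa.
\]
The added term is convex and $(\kappa,1/2)$-smooth, so $\risk_{j,z}\in\mathcal F$. Suppose that $h\in\HH$ has $h[i_j]=z+r$ with $r\geq0$. Lowering this coordinate to $z$ stays inside $\HH$, so the error of $h$ for $\risk_{j,z}$ is at least $c_0r^\kappa-\eta r$. If that error is at most $\varepsilon_t$, then $c_0r^\kappa\leq2\max\{\varepsilon_t,\eta r\}$, and hence
\begin{align}\label{eqn:overshoot}
r\leq r_t:=\left(2\varepsilon_t/c_0\right)^{1/\kappa}+\frac1{T\log T}.
\end{align}

Draw $(j,z)$ uniformly, independently of the seed and the coordinates. Consider three events: the event of Lemma \ref{lem:hide}, success on $\risk^{(J)}$, and success on $\risk_{j,z}$ with the same seed. Each has probability at least $3/4$, so all three hold with probability at least $1/4$. We can therefore fix the seed and the coordinates so that the first two hold, and so that the set $Z$ of successful pairs $(j,z)$ has measure at least $k\ell/32$. Here we use counting measure in $j$ and Lebesgue measure in $z$.

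\paragraph{Step 3: each query covers a short interval}
Let $(h_t)$ be the run on $\risk^{(J)}$, which is now fixed. Take $(j,z)\in Z$, and let $t$ be the first time at which $h_t[i_j]\geq z$. By Step 1, $t\leq T$. All earlier values of this coordinate are below $z<\theta_j$, so $j(t)\leq j$. Since $z>\mu$, (\ref{eqn:hide}) gives $j\leq j(t)$. Thus $j=j(t)$, and $t\geq j-1\geq n$.

The functions $\risk_{j,z}$ and $\risk^{(J)}$ agree near every query before time $t$. So the run on $\risk_{j,z}$ also queries $h_t$ at time $t$. That run is successful, and (\ref{eqn:overshoot}) gives $h_t[i_j]-z\leq r_t$. We have shown that
\[
Z\subset\bigcup_{\substack{n\leq t\leq T\\ j(t)\leq J}}\{j(t)\}\times\left[h_t[i_{j(t)}]-r_t,\ h_t[i_{j(t)}]\right].
\]
Comparing measures,
\[
\frac{k^{1-1/q}}{64}\leq\frac{k\ell}{32}\leq\sum_{t=n}^Tr_t\leq C\sum_{t=n}^T\varepsilon_t^{1/\kappa}+\frac1{\log T}.
\]
For $T\geq C$, this is (\ref{eqn:travel}).

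For the last assertion, suppose that $\varepsilon_t<c'(t\log^{1/q}t)^{-\kappa}$ throughout $[T^{1/10},T]$, with $c'\leq1$. Then $\varepsilon_T\leq T^{1/2-\kappa}$, and the sum in (\ref{eqn:travel}) is at most $C(c')^{1/\kappa}(\log T)^{1-1/q}$. This is a contradiction when $c'$ is small enough.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKC} K.~Antonakopoulos, A.~Kavis, and V.~Cevher. Extra-Newton: A first approach to noise-adaptive accelerated second-order methods. \emph{NeurIPS}, 2022.

\bibitem{ASS} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178, 2019.

\bibitem{BGMM} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

\bibitem{CHJJS} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.

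\bibitem{CGM} J.~P.~Contreras, C.~Guzm\'an, and D.~Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. \emph{COLT}, 2025.

\bibitem{Cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.

\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 21, 2020.

\bibitem{DN} N.~Doikov and Y.~Nesterov. Affine-invariant contracting-point methods for convex optimization. \emph{Mathematical Programming}, 198, 2023.

\bibitem{Freedman} D.~A.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.

\bibitem{GBR} C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR}, 22, 2021.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

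\bibitem{Holland} M.~J.~Holland. Robust learning with anytime-guaranteed feedback. arXiv:2105.11135, 2021.

\bibitem{Joulani} P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. \emph{ICML}, 2020.

\bibitem{KS} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

\bibitem{KG} D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. \emph{NeurIPS}, 2022.

\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Mathematical Programming}, 149, 2015.

\bibitem{Loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

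\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem{MG} D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

\bibitem{MS} R.~D.~C.~Monteiro and B.~F.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23, 2013.

\bibitem{Nazin} A.~V.~Nazin, A.~S.~Nemirovsky, A.~B.~Tsybakov, and A.~B.~Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. \emph{Automation and Remote Control}, 80, 2019.

\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes08} Y.~Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. \emph{Mathematical Programming}, 112, 2008.

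\bibitem{Nes21} Y.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Mathematical Programming}, 186, 2021.

\bibitem{NS} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications}, 165, 2015.

\bibitem{Sui} Y.~Sui, A.~Gotovos, J.~Burdick, and A.~Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.

\end{thebibliography}
\end{document}
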